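# Budgeted Dynamic Programming with Many Budgets in Continuous State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process asks for one policy that maximises rewards under cost budgets revealed only at execution time. For a single budget, Carrara et al. (2019) proposed a Bellman equation whose backups need only one sampled transition. Its greedy policy can be suboptimal under stochastic dynamics. We give an equation of the same form that is exact for any number $d$ of budgets and any measurable state space, assuming a finite action set $\mathcal A$, bounded signals and a discount $\gamma<1$. The label passed from one step to the next is a list of prices instead of a budget.

Our main result determines how many labels a finite version needs. With signals and returns normalised to $[0,1]$, at most $(d+1)^{\lceil \log|\mathcal A|/(2(1-\gamma)\varepsilon^2)\rceil}$ labels suffice, simultaneously for all states and budgets. The policy then respects the budgets and comes within $\varepsilon$ of the optimum for budgets tightened by $\varepsilon$, whenever these are feasible. The count is polynomial in $d$ and independent of the state space. For $\gamma\ge1/2$ and small $\varepsilon$, we prove a lower bound for every policy that passes finitely many labels. It matches our general upper bound up to a universal constant in the exponent, and gives the exact order $\varepsilon^{-d}$ for fixed $d$.

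## 1 Introduction

Reinforcement Learning optimises the discounted return of one reward signal. Applications with safety requirements also track costs, and often many of them: one per hazard, per resource or per group of users. A *Constrained Markov Decision Process* (Beutler and Ross, 1985; Altman, 1999) bounds each expected cost by a budget fixed in advance. A *Budgeted Markov Decision Process* (BMDP; Boutilier and Lu, 2016) makes the budget an input of the policy, so that one round of training serves all budgets.

Carrara et al. (2019) proposed a way to solve BMDPs with continuous states. Their policy outputs a next budget together with each action, and their vector-valued $Q$-function is indexed by this output. Their main theorem states that the optimal $Q$-function is a fixed point of a Budgeted Bellman Optimality operator, and a companion proposition states that its greedy policy is optimal everywhere. The next budget is chosen before the next state is seen, so the operator can be estimated from single transitions.

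Three difficulties remain. One budget cannot suit all successor states, and the two statements cannot both hold in general (Proposition 1). The operator is not a contraction, as its authors show. Finally, the method discretises the budget space, and a grid for $d$ budgets has exponentially many points. To our knowledge, earlier bounds on the size of a solution serving all budgets either grow exponentially with $d$ or depend on the number of states.

Throughout, actions are finite, signals are bounded and returns are normalised. We first give an equation that keeps the one-transition backups and is exact for $d$ budgets. We then prove that a fixed set of sparse prices makes it $\varepsilon$-optimal in every measurable state space. The size of this set is polynomial in $d$ for fixed $\mathcal A$, $\gamma$ and $\varepsilon$ (Theorem 1). Next, we show that the operator contracts a seminorm and that uniform regression errors propagate linearly (Theorems 2 and 3). Last, for $\gamma\ge1/2$ and small $\varepsilon$, we show that no other choice of labels does better, up to a universal constant in the exponent (Theorem 4).

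The exact equation and the contraction are built from classical ideas, credited in Section 5. The main new results are the size bound of Theorem 1(c) and the lower bounds of Theorem 4. All proofs are in Appendix A.

## 2 Budgeted Dynamic Programming

Let $\mathcal S$ be a measurable space, $\mathcal A$ a finite ordered set with $|\mathcal A|\ge2$, $P$ a transition kernel and $\gamma\in(0,1)$. The reward $R_r(s,a)\in[0,1]$ and the costs $R_c(s,a)\in[0,1]^d$ are measurable. We stack them so that larger is better in every coordinate:
$$R=(R_r,\ \mathbf 1-R_c)\in[0,1]^D,\qquad D=d+1 .$$
For $x=(x_0,\dots,x_d)\in\mathbb R^D$, write $x_r=x_0$ and $x_c=\mathbf 1-(x_1,\dots,x_d)$. Vector inequalities are coordinatewise and logarithms are natural.

A *strategy* $\sigma$ may use the whole history and private randomness. Its value, and the set of achievable values, are
$$V^\sigma(s)=(1-\gamma)\,\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad K(s)=\{V^\sigma(s):\sigma\text{ a strategy}\}.$$
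The set $K(s)$ is compact and convex (Lemma 1).

**Budgeted policies.** Let $\mathcal L$ be a set of *labels*. Given an initial state $s$ and a budget $\beta\in\mathbb R^d$, a budgeted policy draws an action and a label from a distribution $\pi(\cdot|s,\beta)$ on $\mathcal A\times\mathcal L$. At each later step, it sees the new state $s'$ and its last label $\ell$, and draws from a kernel $\pi(\cdot|s',\ell)$. Thus a label is always emitted before the next state is known. Let $Q^\pi(s,a,\ell)$ be the value obtained when the first output is $(a,\ell)$. Then
$$V^\pi(s,\beta)=\mathbb E_{(a,\ell)\sim\pi(\cdot|s,\beta)}\,Q^\pi(s,a,\ell).$$

In Carrara et al. (2019), $d=1$, the labels are budgets, and the same rule is applied to initial budgets and to labels. Their implementation restricts the labels to a finite grid. When we use an infinite $\mathcal L$, the first draw has finite support and the label never changes, so no measurability in $\ell$ is needed.

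**Definition 1 (Budgeted optimality).** A budget $\beta$ is *feasible* at $s$ if $x_c\le\beta$ for some $x\in K(s)$. In that case let
$$V_r^*(s,\beta)=\max\{x_r:x\in K(s),\ x_c\le\beta\}.$$
A policy is *optimal* at $(s,\beta)$ if it (i) respects $\beta$, (ii) earns $V_r^*(s,\beta)$, and (iii) has the least total cost among the strategies satisfying (i) and (ii).

It is *$\varepsilon$-optimal* if, for every $(s,\beta)$ such that $\beta-\varepsilon\mathbf 1$ is feasible at $s$,
$$V_c^\pi(s,\beta)\le\beta\qquad\text{and}\qquad V_r^\pi(s,\beta)\ge V_r^*(s,\beta-\varepsilon\mathbf 1)-\varepsilon .$$

If $\beta-\zeta\mathbf 1$ is feasible for some $\zeta\ge\varepsilon$, convexity of $K(s)$ shows that an $\varepsilon$-optimal policy earns at least $V_r^*(s,\beta)-\varepsilon(1+1/\zeta)$.

**Proposition 1 (Passing the budget is not enough).** *For every $\gamma\in(0,1)$, there is a four-state BMDP with $d=1$ and budget space $[0,1]$ in which no policy of the class of Carrara et al. (2019) is optimal at every $(s,\beta)$. Moreover, no bounded fixed point of their operator gives $V_r^*$ through their greedy program.*

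**Prices as labels.** A *price list* is a finite sequence $\ell=(\ell_1,\ell_2,\dots)$ of vectors spanning $\mathbb R^D$. It ranks vectors $x$ by the lexicographic order of $(\langle\ell_1,x\rangle,\langle\ell_2,x\rangle,\dots)$. We use two families:

- $\mathcal L_\infty$ is the set of all ordered orthonormal bases of $\mathbb R^D$.
- For $k\ge1$, $\mathcal L_k$ is the set of lists $(m,e_0,\dots,e_d)$. Here $(e_i)$ is the canonical basis and $m$ ranges over the set $\Delta_k$ of probability vectors with entries in $\frac1k\mathbb Z$.

Each $m\in\Delta_k$ has at most $k$ nonzero entries, and $|\mathcal L_k|=\binom{d+k}{d}\le(d+1)^k$.

We consider functions $Q:\mathcal S\times\mathcal A\times\mathcal L\to\mathbb R^D$ that are bounded and measurable for each fixed $\ell$. Let $a(s,\ell;Q)$ be the first action that maximises $Q(s,\cdot,\ell)$ in the order $\ell$. Define
$$\mathcal TQ(s,a,\ell)=(1-\gamma)R(s,a)+\gamma\int Q\big(s',a(s',\ell;Q),\ell\big)\,P(ds'|s,a).\tag{1}$$
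On a label $\ell$, the policy $\pi_{\rm greedy}(\cdot\,;Q)$ outputs $(a(s,\ell;Q),\ell)$. On a budget $\beta$, it draws from a solution of
$$\max_\rho\ \mathbb E_{\rho}\,Q_r(s,a,\ell)\quad\text{s.t.}\quad\mathbb E_{\rho}\,Q_c(s,a,\ell)\le\beta,\tag{2}$$
where $\rho$ ranges over finitely supported distributions on $\mathcal A\times\mathcal L$. Ties are broken by least total cost, and the output is arbitrary if (2) has no solution. For $d=1$, this is the greedy program of Carrara et al. (2019).

The accuracy of $\mathcal L_k$ depends on how strongly a strategy can influence the signals it receives.

**Definition 2 (Capacity).** Let $\nu_s^\sigma=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}^\sigma_s(R(s_t,a_t))$. The *capacity* of the BMDP is
$$\Gamma=\sup_s\ \inf_\mu\ \sup_\sigma\ \mathrm{KL}(\nu_s^\sigma\,\|\,\mu),$$
where $\mu$ ranges over probability measures on $[0,1]^D$.

**Proposition 2 (Capacity bounds).** *Every BMDP satisfies $\Gamma\le\log|\mathcal A|/(1-\gamma)$. If there is a probability measure $\bar\mu$ with $P(\cdot|s,a)\le\kappa\bar\mu$ for all $(s,a)$, then also $\Gamma\le\log(\kappa|\mathcal A|)$.*

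**Theorem 1 (Budgeted Bellman Optimality with $d$ budgets).** *Let $\mathcal L$ be a set of price lists.*

*(a) The equation $Q=\mathcal TQ$ has a unique solution $Q^*$. The policy $\pi^*=\pi_{\rm greedy}(\cdot\,;Q^*)$ satisfies $Q^{\pi^*}=Q^*$.*

*(b) If $\mathcal L=\mathcal L_\infty$, then $\operatorname{conv}Q^*(s,\mathcal A,\mathcal L)=K(s)$ for all $s$, and $\pi^*$ is optimal at every feasible $(s,\beta)$.*

*(c) If $\mathcal L=\mathcal L_k$, then $\pi^*$ is $\varepsilon_k$-optimal, where*
$$\varepsilon_k=\min\left\{\sqrt{\frac{\Gamma}{2k}},\ \frac{d+1}{2k}\right\}.$$
*In particular, every BMDP has an $\varepsilon$-optimal policy with at most $(d+1)^{\lceil\log|\mathcal A|/(2(1-\gamma)\varepsilon^2)\rceil}$ labels.*

**Remark 1 (Why sparse prices suffice).** We do not assume that few constraints are active. A dense price is replaced by the average of $k$ coordinates sampled from it. The risk is that the best response to the sample exploits the unsampled costs. The capacity limits how far any strategy can do so, whatever the value of $d$. Under the density bound of Proposition 2, the required $k$ does not depend on the horizon either.

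**Budgeted Value Iteration.** Equation (1) suggests iterating $Q_{n+1}=\mathcal TQ_n$ from $Q_0=0$. The operator can be discontinuous in the supremum norm, because of ties. It does contract the seminorm
$$\|Q\|_{\mathcal L}=\sup_{s,a,\ell}|\langle\ell_1,Q(s,a,\ell)\rangle| ,$$
and the next section shows that this is enough to obtain a good policy.

**Theorem 2 (Contractivity of $\mathcal T$).** *For all $Q,Q'$, we have $\|\mathcal TQ-\mathcal TQ'\|_{\mathcal L}\le\gamma\|Q-Q'\|_{\mathcal L}$.*

## 3 Budgeted Reinforcement Learning

When the model is unknown, a transition $(s,a,R(s,a),s')$ provides the target
$$(1-\gamma)R(s,a)+\gamma\,Q\big(s',a(s',\ell;Q),\ell\big).$$
For fixed $Q$, this is an unbiased estimate of $\mathcal TQ(s,a,\ell)$. The same transition serves every label. A fitted-Q algorithm regresses $Q_{j+1}$ on the targets built from $Q_j$ and stores the iterates.

**Theorem 3 (Propagation of errors).** *Let $\mathcal L=\mathcal L_k$ and $Q_0=0$. Suppose that $\|Q_{j+1}-\mathcal TQ_j\|_\infty\le\delta$ for all $j<n$, and set $\eta=\gamma^n+\delta/(1-\gamma)$. Given $(s,\beta)$, consider the following policy:*

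1. *At time $0$, draw $(a_0,\ell)$ from $\pi_{\rm greedy}(\cdot\,|s,\beta-\eta\mathbf 1;Q_n)$.*
2. *At times $1\le t\le n$, play $a(s_t,\ell;Q_{n-t})$.*
3. *Afterwards, play a fixed action.*

*This policy is $(\varepsilon_k+4\eta)$-optimal.*

The policy carries a clock in addition to its label. No smoothness of $Q_r$ with respect to $Q_c$ is assumed. With $\delta=0$, the theorem gives a geometric rate for Budgeted Value Iteration, down to the accuracy $\varepsilon_k$.

## 4 A Scalable Implementation

### 4.1 How is the greedy policy computed?

For $\mathcal L_k$, program (2) is a linear program with $|\mathcal A||\mathcal L_k|$ variables and $d+1$ constraints besides nonnegativity. It is solved only when a budget is supplied or changed, and never during training. Given the values $Q(s',\cdot,\cdot)$, all the targets of one transition cost $O(d\,|\mathcal A||\mathcal L_k|)$ operations. Both steps are polynomial in $d$ for fixed $\mathcal A$, $\gamma$ and $\varepsilon$.

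### 4.2 How many labels are needed?

Fix $d$, $\mathcal A$, $\gamma$, $G$ and $\varepsilon$. Let $N$ be the least integer such that every BMDP with these parameters and capacity at most $G$ has an $\varepsilon$-optimal budgeted policy with $N$ labels. The labels need not be prices. They may be tailored to the model, and may change randomly at every step.

**Theorem 4 (Number of labels).** *There are universal constants $c,\varepsilon_0>0$ with the following property. Let $d\ge1$, $|\mathcal A|\ge2$, $\gamma\in[1/2,1)$, $\log2\le G\le\log|\mathcal A|/(1-\gamma)$ and $0<\varepsilon\le\varepsilon_0$. Set*
$$k=\left\lceil\min\left\{\frac{G}{2\varepsilon^2},\ \frac{d+1}{2\varepsilon}\right\}\right\rceil .$$
*Then*
$$\text{(a)}\quad\binom{d+k}{d}^{c}\le N\le\binom{d+k}{d},\qquad\qquad\text{(b)}\quad N\ge\big(132\,d(d+1)\,\varepsilon\big)^{-d}.$$

The largest value of $G$ covers all BMDPs. In that case, for fixed $\mathcal A,\gamma,\varepsilon$ and all large enough $d$, part (a) reads
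$$N=d^{\,\Theta\left(\frac{\log|\mathcal A|}{(1-\gamma)\varepsilon^2}\right)}$$
with universal constants. The dependence of the exponent on the actions, the horizon and the accuracy is therefore optimal.

For fixed $d$, the two parts give $N=\Theta(\varepsilon^{-d})$. In the single-budget setting of Carrara et al. (2019), they give
$$\frac1{264\,\varepsilon}\le N\le\left\lceil\frac1\varepsilon\right\rceil+1 .$$

## 5 Discussion

Exact dynamic programming for constrained problems classically allocates a separate budget to each successor state (Piunovskiy and Mao, 2000; Chen and Blankenship, 2004; Chong et al., 2012; Boutilier and Lu, 2016). Proposition 1 is an instance of the need for this allocation. Set-valued equations for finite models (Barrett and Narayanan, 2008; Feinstein et al., 2026) likewise combine all successors in one backup.

Passing a multiplier instead is the idea behind Lagrangian methods (Altman, 1999) and recursive contracts (Marcet and Marimon, 2019). Lexicographic optimisation appears in Feinberg and Shwartz (1996) and Gábor et al. (1998). Yang et al. (2019) prove a contraction in a scalarised pseudo-metric, and Scherrer and Lesner (2012) use past iterates as a non-stationary policy. Theorems 1(a,b), 2 and 3 adapt these ideas to the budgeted architecture.

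The classical bounds on the size of approximate Pareto sets are exponential in the number of objectives (Papadimitriou and Yannakakis, 2000; Chatterjee et al., 2006). The policy portfolios of Kim et al. (2026) avoid this when preferences are assumed to be sparse.

The closest result to Theorem 1(c) is due to Wang (2026). While studying sample complexity in finite MDPs, that paper covers all mixtures of the reward functions, in supremum norm, by averages of $O(\varepsilon^{-2}\log(|\mathcal S||\mathcal A|))$ of them. This implies a bound of $(d+1)^{O(\varepsilon^{-2}\log(|\mathcal S||\mathcal A|))}$ policies. It gives nothing for continuous states. Indeed, if the signal takes every value in $\{0,1\}^D$, a supremum-norm cover is a total-variation net of the simplex, which has exponential size. Theorem 1(c) replaces $\log(|\mathcal S||\mathcal A|)$ by $\Gamma$, which is never larger (take $\kappa=|\mathcal S|$ in Proposition 2) and is always finite. Theorem 4 shows that $\Gamma$ is the right parameter in the worst case.

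The proofs use several known devices. Sparsification by sampling is Maurey's method (Pisier, 1981; see also Althöfer, 1994). Controlling an adaptive choice by relative entropy follows Russo and Zou (2016). Comparison with the uniform policy goes back to Kearns et al. (1999), and the capacity is an entropic analogue of coverability (Xie et al., 2023). The reduction to planar log-concave densities in Lemma 4 resembles an argument of Balcan and Long (2013).

## 6 Conclusion

With finite actions and bounded signals, replacing the next budget by a price list makes the budgeted Bellman equation exact for any number of budgets in any measurable state space. At fixed accuracy, discount and action set, polynomially many prices in $d$ suffice. For $\gamma\ge1/2$ and small $\varepsilon$, the degree of this polynomial is optimal up to a universal factor.

We have not determined that factor. The contraction holds in a seminorm, and we do not claim that the vector iterates converge. Theorem 3 takes the regression error as given, and we report no experiments.

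## A Proofs of Main Results

We write $Pg(s,a)=\int g(s')P(ds'|s,a)$ and $h_s(p)=\max_{x\in K(s)}\langle p,x\rangle$.

### A.1 Proof of Proposition 1

From $s_0$, every action gives zero reward and cost, and leads to $s_1$ or $s_2$ with equal probability. In $s_i$, action $1$ gives cost $1$ and reward $1/i$, and the other actions give nothing. The process then enters an absorbing state with zero reward and cost.

A policy that is optimal at $(s_i,b)$ plays action $1$ with probability $\min\{1,b/(1-\gamma)\}$, which does not depend on $i$. Suppose a policy of their class is optimal at all $(s_i,b)$. It hands the same budget to $s_1$ and $s_2$, so from $s_0$ its reward is $3/4$ of its cost. At $\beta=\gamma(1-\gamma)/2$, it therefore earns at most $3\beta/4$ if it respects the budget. Playing action $1$ only in $s_1$ costs $\beta$ and earns $\beta$, and this policy belongs to their class.

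A bounded fixed point of their operator has zero reward and cost at the absorbing state, since their supremum norm there is at most $\gamma$ times itself. It thus equals the immediate normalised reward and cost at $s_1$ and $s_2$, where its greedy policy is the one above. Hence $Q_r=\frac34Q_c$ at $s_0$, and the greedy program gives at most $3\beta/4$. ∎

### A.2 Achievable values, and proof of Proposition 2

Fix $s$. Let $\mu_t$ be the law of $(s_t,a_t)$ under uniformly random actions. For every strategy $\sigma$,
$$\mathrm{Law}^\sigma_s(s_t,a_t)\le|\mathcal A|^{t+1}\mu_t .\tag{3}$$
This follows by induction. Choosing an action multiplies the bound by at most $|\mathcal A|$, and applying $P$ preserves it.

**Lemma 1.** *$K(s)$ is compact and convex.*

*Proof.* Let $F$ be the set of sequences $f_t\in L^2(\mu_t)$ with $0\le f_t\le|\mathcal A|^{t+1}$ such that, for every bounded measurable $g:\mathcal S\to\mathbb R$,
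$$\int gf_0\,d\mu_0=g(s),\qquad\int gf_{t+1}\,d\mu_{t+1}=\int(Pg)f_t\,d\mu_t .$$
The set $F$ is convex, and compact in the product of the weak topologies. By (3), the densities generated by any strategy form an element of $F$.

Conversely, let $f\in F$. Consider the Markov strategy $\sigma_t(a|s')\propto f_t(s',a)$, defined arbitrarily where $f_t(s',\cdot)=0$. Since $\mu_t$ is the product of its state marginal and the uniform law on $\mathcal A$, induction shows that this strategy has laws $f_t\mu_t$.

So $K(s)$ is the image of $F$ under the affine map $f\mapsto(1-\gamma)\sum_t\gamma^t\int Rf_t\,d\mu_t$. This map is continuous, because $\int f_t\,d\mu_t=1$ makes the series converge uniformly on $F$. ∎

*Proof of Proposition 2.* Let $\mu$ be the image of $(1-\gamma)\sum_t\gamma^t\mu_t$ under $R$. By (3), data processing and joint convexity of relative entropy,
$$\mathrm{KL}(\nu_s^\sigma\|\mu)\le(1-\gamma)\sum_t\gamma^t(t+1)\log|\mathcal A|=\frac{\log|\mathcal A|}{1-\gamma}.$$
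For the second bound, note that $\kappa\ge1$. Let $\mu$ be the image under $R$ of $((1-\gamma)\delta_s+\gamma\bar\mu)\otimes\mathrm{Unif}(\mathcal A)$. Then $\nu_s^\sigma\le\kappa|\mathcal A|\mu$ for every $\sigma$. ∎

### A.3 Proof of Theorem 1

**Part (a).** The operator acts separately on each label, so fix $\ell=(\ell_1,\dots,\ell_J)$. Let $\mathcal A_0(s)=\mathcal A$. For $j=1,\dots,J$, let $q_j$ be the unique bounded measurable solution of
$$q_j=(1-\gamma)\langle\ell_j,R\rangle+\gamma Pv_j,\qquad v_j(s)=\max_{a\in\mathcal A_{j-1}(s)}q_j(s,a),\tag{4}$$
and let $\mathcal A_j(s)\subseteq\mathcal A_{j-1}(s)$ be the set of maximisers. Each equation has a unique solution by Banach's theorem. The sets $\mathcal A_j(s)$ depend measurably on $s$ because $\mathcal A$ is finite.

Let $Q$ be a fixed point, and suppose that $\langle\ell_i,Q\rangle=q_i$ for all $i<j$. Then $a(s,\ell;Q)$ maximises $\langle\ell_j,Q\rangle$ over $\mathcal A_{j-1}(s)$. Hence $\langle\ell_j,Q\rangle$ solves (4) and equals $q_j$. By induction this holds for all $j$. As $\ell$ spans $\mathbb R^D$, the fixed point is unique.

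For existence, let $a^*(s)$ be the first element of $\mathcal A_J(s)$, and let $Q$ be the vector action-value function of the stationary policy $a^*$. Since $v_j(s)=q_j(s,a^*(s))$, each $q_j$ solves the evaluation equation of $a^*$. So $\langle\ell_j,Q\rangle=q_j$ for all $j$, and $a(s,\ell;Q)=a^*(s)$. This gives both $\mathcal TQ=Q$ and $Q^{\pi^*}=Q$. ∎

The other two parts rely on the following lemma.

**Lemma 2.** *The point $x_\ell(s)=Q^*(s,a(s,\ell;Q^*),\ell)$ is the maximum of $K(s)$ in the order $\ell$.*

*Proof.* This point is the value of $a^*$, and $\langle\ell_j,x_\ell(s)\rangle=v_j(s)$. For any strategy $\sigma$, telescoping (4) gives
$$v_j(s)-\langle\ell_j,V^\sigma(s)\rangle=\mathbb E^\sigma_s\sum_t\gamma^t\big(v_j(s_t)-q_j(s_t,a_t)\big).$$
Suppose that $\sigma$ almost surely plays in $\mathcal A_{j-1}(s_t)$ at all times. Then the right side is nonnegative, and it vanishes only if $\sigma$ almost surely plays in $\mathcal A_j(s_t)$ at all times. Induction on $j$ concludes. ∎

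**Part (b).** Let $x$ be an extreme point of $K_0=K(s)$. Suppose that orthonormal vectors $\ell_1,\dots,\ell_{j-1}$ have been chosen, together with a compact convex set $K_{j-1}\subseteq K_0$ that contains $x$ and lies in the affine space $x+\{\ell_1,\dots,\ell_{j-1}\}^\perp$.

For $j\le D$, this space has positive dimension. Being extreme, $x$ is not interior to $K_{j-1}$ in that space. So some unit vector $\ell_j$, orthogonal to the previous ones, is maximised over $K_{j-1}$ at $x$. Let $K_j$ be the set of its maximisers in $K_{j-1}$.

After $D$ steps we have $K_D=\{x\}$, so $x=x_\ell(s)$ by Lemma 2. By (a), every $Q^*(s,a,\ell)$ lies in $K(s)$. A compact convex subset of $\mathbb R^D$ is the convex hull of its extreme points, so $\operatorname{conv}Q^*(s,\mathcal A,\mathcal L_\infty)=K(s)$.

Program (2), with its tie-breaking rule, is therefore the optimisation in Definition 1. By (a), $\pi^*$ achieves the vector that the program selects. ∎

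**Lemma 3 (Sparse prices).** *Fix $s$ and $\xi\ge0$. For each $m\in\Delta_k$, let $x_m\in K(s)$ satisfy $\langle m,x_m\rangle\ge h_s(m)-\xi$. Then for every $x\in K(s)$, some $y\in\operatorname{conv}\{x_m:m\in\Delta_k\}$ satisfies $y\ge x-(\varepsilon_k+\xi)\mathbf 1$.*

*Proof.* By the minimax theorem, it suffices to show that for each probability vector $p$,
$$\min_{m\in\Delta_k}\langle p,x-x_m\rangle\le\varepsilon_k+\xi.$$
For every $m\in\Delta_k$, the hypothesis gives
$$\langle p,x-x_m\rangle\le\xi+\langle p-m,x\rangle+\langle m-p,x_m\rangle .\tag{5}$$

*Rounding.* The fractional parts of the entries of $kp$ sum to an integer $u$. Round up the $u$ entries with the largest fractional parts, and round down the others. These $u$ fractional parts sum to at least $u^2/D$. We obtain $m\in\Delta_k$ with
$$k\|m-p\|_1\le2(u-u^2/D)\le D/2.$$
Since $\|x-x_m\|_\infty\le1$, the right side of (5) is at most $\xi+D/(2k)$.

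*Sampling.* Let $\hat m$ be the empirical distribution of $k$ independent indices drawn from $p$. Then $\mathbb E\langle p-\hat m,x\rangle=0$.

Fix $\Gamma'>\Gamma$, and choose $\mu$ with $\mathrm{KL}(\nu_s^\sigma\|\mu)\le\Gamma'$ for all $\sigma$. Each $x_m$ is the mean of some $\nu_s^\sigma$. By the Donsker–Varadhan inequality, for every $\lambda>0$ and every realisation of $\hat m$,
$$\lambda\langle\hat m-p,x_{\hat m}\rangle\le\Gamma'+\log\int e^{\lambda\langle\hat m-p,v\rangle}\mu(dv).$$
For fixed $v\in[0,1]^D$, the quantity $\langle\hat m-p,v\rangle$ is a centred average of $k$ independent variables in $[0,1]$. Hoeffding's lemma gives $\mathbb E\,e^{\lambda\langle\hat m-p,v\rangle}\le e^{\lambda^2/(8k)}$. By Jensen's inequality,
$$\mathbb E\langle\hat m-p,x_{\hat m}\rangle\le\frac{\Gamma'}\lambda+\frac\lambda{8k}.$$
For $\lambda=\sqrt{8k\Gamma'}$, the right side equals $\sqrt{\Gamma'/(2k)}$. Take expectations in (5), bound the minimum by the mean, and let $\Gamma'\downarrow\Gamma$. ∎

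**Part (c).** For $\ell=(m,e_0,\dots,e_d)$, Lemma 2 gives $\langle m,x_\ell(s)\rangle=h_s(m)$. Let $x\in K(s)$ attain $V_r^*(s,\beta-\varepsilon_k\mathbf 1)$ within that budget. Lemma 3 with $\xi=0$ gives a mixture $y$ of the $x_\ell(s)$ with $y_c\le\beta$ and $y_r\ge x_r-\varepsilon_k$. So (2) is feasible, with value at least $x_r-\varepsilon_k$. By (a), $\pi^*$ achieves the vector that (2) selects.

The last claim follows from Proposition 2 and $|\mathcal L_k|\le(d+1)^k$. ∎

### A.4 Proof of Theorem 2

The action $a(s,\ell;Q)$ maximises $\langle\ell_1,Q(s,\cdot,\ell)\rangle$. Hence
$$\langle\ell_1,\mathcal TQ(s,a,\ell)\rangle=(1-\gamma)\langle\ell_1,R(s,a)\rangle+\gamma\int\max_{a'}\langle\ell_1,Q(s',a',\ell)\rangle\,P(ds'|s,a).$$
This is the ordinary Bellman optimality operator applied to $\langle\ell_1,Q\rangle$, which is a $\gamma$-contraction. ∎

### A.5 Proof of Theorem 3

Let $W_j(s,a,\ell)\in K(s)$ be the value of playing $a$, then the rules $a(\cdot,\ell;Q_{j-1}),\dots,a(\cdot,\ell;Q_0)$, then the fixed action forever. We have
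$$W_{j+1}(s,a,\ell)=(1-\gamma)R(s,a)+\gamma\int W_j\big(s',a(s',\ell;Q_j),\ell\big)P(ds'|s,a).$$
The same actions appear here and in $\mathcal TQ_j$. Therefore $\|Q_{j+1}-W_{j+1}\|_\infty\le\delta+\gamma\|Q_j-W_j\|_\infty$, and so $\|Q_n-W_n\|_\infty\le\eta$.

On $\mathcal L_k$ we have $\|\cdot\|_{\mathcal L}\le\|\cdot\|_\infty$. Theorem 2 thus gives $\|Q_n-Q^*\|_{\mathcal L}\le\eta$.

For $\ell=(m,e_0,\dots,e_d)$, put $x_m=W_n(s,a(s,\ell;Q_n),\ell)$. The two bounds and Lemma 2 give
$$\langle m,x_m\rangle\ge\max_a\langle m,Q_n(s,a,\ell)\rangle-\eta\ge h_s(m)-2\eta .$$

Let $\varepsilon=\varepsilon_k+4\eta$, and let $x\in K(s)$ attain $V_r^*(s,\beta-\varepsilon\mathbf 1)$ within that budget. Lemma 3 with $\xi=2\eta$ provides a distribution $\rho$ with
$$\mathbb E_\rho Q_n(s,a,\ell)\ge x-(\varepsilon_k+3\eta)\mathbf 1.$$
So program (2), for $Q_n$ and the budget $\beta-\eta\mathbf 1$, is feasible with value at least $x_r-\varepsilon_k-3\eta$. The true value of its solution is the corresponding mixture of $W_n$, which differs by at most $\eta$ in each coordinate. The true costs are thus at most $\beta$, and the true reward is at least $x_r-\varepsilon$. ∎

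### A.6 Proof of Theorem 4

The upper bound is Theorem 1(c), since $\varepsilon_k\le\varepsilon$.

For the lower bounds, let $\pi$ be $\varepsilon$-optimal and let $x\in K(s)$. Taking $\beta=x_c+\varepsilon\mathbf 1$ gives $V^\pi(s,\beta)\ge x-\varepsilon\mathbf 1$. Now $V^\pi(s,\beta)$ is a mixture of the vectors $Q^\pi(s,a,\ell)$. So for every $s$ and every $p\ge0$,
$$\max_{a,\ell}\ \langle p,Q^\pi(s,a,\ell)\rangle\ge h_s(p)-\varepsilon\|p\|_1 .\tag{6}$$

We need two auxiliary lemmas. The first uses a known fact (Lovász and Vempala, 2007, Theorem 5.14): *there are universal constants $r_0,c_0>0$ such that every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at least $c_0$ on the centred disc of radius $r_0$.*

**Lemma 4.** *Let $X$ be uniform on $[-1,1]^b$ with $b\ge2$, and let $\varphi(p)=\mathbb E|\langle p,X\rangle|$. There is a universal constant $c_1>0$ such that, whenever $\|p\|_2=\|p'\|_2=r>0$,*
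$$\varphi(p)+\varphi(p')-\varphi(p+p')\ge c_1\frac{\|p-p'\|_2^2}{4r}.$$

*Proof.* Project $\sqrt3X$ orthogonally onto a plane containing $p$ and $p'$. The projection $Y$ has mean zero and identity covariance, and it is log-concave by Prékopa's theorem.

The function $y\mapsto|\langle p,y\rangle|+|\langle p',y\rangle|-|\langle p+p',y\rangle|$ is nonnegative. Its expectation at $Y$ is therefore at least $c_0$ times its integral over the disc of radius $r_0$. For $z$ in the plane, the integral of $|\langle z,y\rangle|$ over this disc is $\frac43r_0^3\|z\|_2$.

With $c_1=4c_0r_0^3/(3\sqrt3)$, the left side of the claim is thus at least $c_1(2r-\|p+p'\|_2)$. Finally,
$$2r-\|p+p'\|_2=\frac{\|p-p'\|_2^2}{2r+\|p+p'\|_2}\ge\frac{\|p-p'\|_2^2}{4r}.\qquad∎$$

**Lemma 5 (Gilbert–Varshamov).** *For $q\ge2$ and $n\ge1$, there are at least $q^{n/6}$ words of length $n$ over $q$ letters, any two of which differ in more than $n/4$ positions.*

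*Proof.* The binary entropy of $1/4$ is less than $5/6$. Also $(q-1)^{1/4}\le(q/2)^{5/6}$, because $1\le\sqrt{q-1}\le q/2$. So a Hamming ball of radius $n/4$ has at most $2^{5n/6}(q-1)^{n/4}\le q^{5n/6}$ words. Choose the words greedily. ∎

#### Part (a)

**Step 1: the model.** Put $\tau=\lfloor1/(1-\gamma)\rfloor$, $u=\lfloor\log_2|\mathcal A|\rfloor$ and
$$J=\min\{\lfloor G/\log2\rfloor,\ \tau u,\ \lfloor D/2\rfloor\}.$$
Then $J\ge1$. Since $\tau u\ge\log|\mathcal A|/(4(1-\gamma))\ge G/4$, we also have $J\ge\min\{G,D\}/4$. Let $b\ge2$ be an integer with $Jb\le D$, to be chosen later.

From the root $s_0$, whatever the action, the environment draws independent vectors $X^1,\dots,X^J$, uniform on $[-1,1]^b$, and records them in the state. At each time $1,\dots,\tau$, the action selects $u$ signs through a fixed surjection $\mathcal A\to\{\pm1\}^u$. The state records the time and the first $J$ signs $\omega_1,\dots,\omega_J$. It is absorbing from time $\tau+1$ on.

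The signal is $R=\frac12\mathbf 1$ before absorption. Afterwards it is
$$R=\tfrac12\mathbf 1+\tfrac12(\omega_1X^1,\dots,\omega_JX^J,0,\dots,0).$$

From any state, the law of the signal under any strategy is at most $2^J$ times its law when the remaining signs are uniform. Hence $\Gamma\le J\log2\le G$.

The signs are chosen after the $X^j$ are seen. So for $p=(p^1,\dots,p^J,0,\dots,0)$ with $p^j\in\mathbb R^b$,
$$h_{s_0}(p)=\tfrac12\langle p,\mathbf 1\rangle+\theta\sum_{j=1}^J\varphi(p^j),\qquad\theta=\frac{\gamma^{\tau+1}}2\ge\frac1{16}.\tag{7}$$
The bound on $\theta$ uses $\gamma^{1/(1-\gamma)}\ge1/4$, valid for $\gamma\ge1/2$.

**Step 2: separated prices need distinct labels.** The vector $y_\ell=Q^\pi(s_0,a,\ell)\in K(s_0)$ does not depend on $a$. By (6), each $p\ge0$ with $\|p\|_1\le1$ has a label with $\langle p,y_\ell\rangle\ge h_{s_0}(p)-\varepsilon$. If $p$ and $p'$ have the same label, then $h_{s_0}(p+p')\ge\langle p+p',y_\ell\rangle$ gives
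$$g(p,p'):=h_{s_0}(p)+h_{s_0}(p')-h_{s_0}(p+p')\le2\varepsilon .\tag{8}$$

**Step 3: a packing.** Let $U\subset\mathbb R_+^w$, with $w\ge2$, consist of $q\ge2$ Euclidean unit vectors. Assume that they have $\ell^1$-norm at most $2$ and mutual Euclidean distances at least $\alpha$. Let $t\ge1$ be an integer with $Jtw\le D$. Take $b=tw$ and $n=Jt$.

To each word $(z_1,\dots,z_n)\in U^n$ of the code in Lemma 5, associate
$$p=\frac1{2n}(z_1,\dots,z_n,0,\dots,0).$$
Then $p\ge0$ and $\|p\|_1\le1$. Every block $p^j$ has Euclidean norm $r=\sqrt t/(2n)$. Two distinct words satisfy $\|p-p'\|_2^2\ge\alpha^2/(16n)$. By (7) and Lemma 4,
$$g(p,p')\ge\frac{c_1}{16}\cdot\frac{\|p-p'\|_2^2}{4r}\ge\frac{c_1\alpha^2}{512\sqrt t}.$$

Set $c_2=c_1/2048$, $\varepsilon_0=\min\{c_2,1\}$ and $T=\lfloor(c_2/\varepsilon)^2\rfloor\ge1$. If $\sqrt t/\alpha^2\le\sqrt T$, then $g(p,p')\ge4\varepsilon$, which contradicts (8). Distinct words then have distinct labels, so
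$$\sqrt t/\alpha^2\le\sqrt T\quad\Longrightarrow\quad\log N\ge\tfrac16Jt\log q .\tag{9}$$

**Step 4: choice of parameters.** Put $k_0=JT$.

*Case $2k_0\le D$.* Take $t=T$ and $q=w=\lfloor D/k_0\rfloor\ge2$. Let $U$ be the canonical basis, so that $\alpha=\sqrt2$. Then (9) gives $\log N\ge\frac16k_0\log q$. On the other hand,
$$\log\binom{d+k_0}{d}\le k_0\log\frac{e(d+k_0)}{k_0}\le k_0\log\big(e(q+2)\big)\le4k_0\log q .$$

*Case $2k_0>D$.* Take $w=2$ and $t=\lfloor D/(2J)\rfloor$. Then $1\le t<T$ and $D/4\le Jt\le D/2$. Take $q=1+\lfloor(T/t)^{1/4}\rfloor\ge2$, and let $U$ consist of $q$ equally spaced points of the positive quarter circle, endpoints included. Their separation is
$$\alpha=2\sin\frac{\pi}{4(q-1)}\ge\frac1{q-1}.$$
So $\sqrt t/\alpha^2\le\sqrt t\,(q-1)^2\le\sqrt T$, and (9) gives $\log N\ge\frac1{24}D\log q$. Moreover $k_0/d=(T/t)(Jt/d)\le q^4$, since $Jt\le D/2\le d$. Hence
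$$\log\binom{d+k_0}{d}\le d\log\big(e(1+k_0/d)\big)\le d\log(2eq^4)\le7d\log q .$$

In both cases, $\log N\ge\frac1{168}\log\binom{d+k_0}{d}$.

**Step 5: comparison with $k$.** We have $k\le\lceil2J/\varepsilon^2\rceil$ and $T\ge c_2^2/(2\varepsilon^2)$. Thus $k\le Ck_0$ for the universal integer $C=\lceil4/c_2^2\rceil$. By Bernoulli's inequality,
$$\binom{d+k}{d}\le\prod_{i=1}^d\Big(1+\frac{Ck_0}i\Big)\le\binom{d+k_0}{d}^C .$$
This proves (a) with $c=1/(168C)$. ∎

#### Part (b)

**The model.** Let $\alpha=33\,dD\varepsilon$ and $Z=\{0,4\alpha,8\alpha,\dots\}\cap[0,1]$, so that $|Z|\ge1/(4\alpha)$.

For $z\in Z$, let $\lambda_z$ be the probability measure with density $\alpha/(2(y-z)^2)$ on $\{y\in[0,1]:|y-z|\ge\alpha\}$, and with its remaining mass at $z$. This is well defined, because the density integrates to at most $1$.

There is one root state for each $z\in Z^d$. From it, whatever the action, the environment draws $i$ uniformly in $\{1,\dots,d\}$, draws $y\sim\lambda_{z_i}$, and moves to the state $(i,y)$. There, one action *accepts* and leads to an absorbing state with reward $y$, a unit cost of type $i$ and no other cost. All other actions lead to an absorbing state with zero reward and cost. Roots and the states $(i,y)$ have zero reward and cost.

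Comparing with the strategy that accepts with probability $1/2$ shows that $\Gamma\le\log2\le G$.

**Each root needs its own label.** Let $f_\ell(i,y)$ be the probability that $\pi$ accepts at $(i,y)$ with label $\ell$. At the root $z$, use the price $p=(1,z)$, for which $\|p\|_1\le D$. The shortfall $h_z(p)-\langle p,Q^\pi(z,a,\ell)\rangle$ equals
$$E(z,\ell)=\frac{\gamma^2}d\sum_{i=1}^d\int\big[(y-z_i)^+-f_\ell(i,y)(y-z_i)\big]\lambda_{z_i}(dy),$$
and every integrand is nonnegative. By (6), each root has a label with $E(z,\ell)\le D\varepsilon$.

Suppose that two distinct roots $z,z'$ share such a label. Up to exchanging them, some $i$ satisfies $L=z_i'-z_i\ge4\alpha$. The interval $[z_i+\alpha,\,z'_i-\alpha]$ has length at least $L/2$. On this interval, the integrand times the density is at least $(1-f_\ell)\alpha/(2L)$ for $z$, and at least $f_\ell\,\alpha/(2L)$ for $z'$. Adding the two contributions,
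$$E(z,\ell)+E(z',\ell)\ge\frac{\gamma^2}d\cdot\frac\alpha4\ge\frac{\alpha}{16d}>2D\varepsilon ,$$
a contradiction. Therefore $N\ge|Z|^d\ge(132\,dD\varepsilon)^{-d}$. ∎
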